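\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{\bf Closure of the NBU(2) Class and Trend Change in Mean Time to
Failure for Coherent Systems of Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Age replacement may raise the mean time to failure of each component of a
system and still lower that of the system. We prove that this cannot happen
when the components are independent and new better than used in the
increasing concave order (NBU(2)): the NBU(2) class is closed under the
formation of all coherent systems of independent components. Earlier results
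cover series and parallel systems. We also prove a converse. Among the new
better than used classes defined by a family of increasing concave utilities
containing the identity, no other class is closed. Finally, for independent
components with densities, finite means, distribution functions strictly
between 0 and 1, and an increasing then decreasing mean time to failure, we
find the smallest age, possibly infinite, after which the mean time to failure
of every coherent system is decreasing.

\noindent{\bf Keywords}: Age replacement, Coherent system, IDMTTF
distribution, Increasing concave order, Mean time to failure, NBU(2)
distribution, NBUE distribution.
\end{abstract}

\section{Introduction}

An item whose failure in service is expensive is often renewed before it
fails. Under age replacement at age $t$, a new item is installed at every
failure and whenever the working item reaches age $t$. Throughout the paper, a
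life distribution $F$ satisfies $F(0)=0$ and has a finite mean $\mu_F$, and
``increasing'' and ``decreasing'' are meant in the weak sense. Let $X$ have
distribution $F$, and put $\overline F=1-F$ and
$T_F(t)=\int_0^t\overline F(y)\,dy$. The time $X_{[t]}$ of the first failure
in service satisfies
\[
P(X_{[t]}>jt+y)=[\overline F(t)]^j\,\overline F(y),\qquad 0\le y<t,\quad
j=0,1,\ldots
\]
Its expectation, the mean time to failure (MTTF) in age replacement, is
\[
M_F(t)=T_F(t)/F(t)
\]
(Barlow and Proschan, 1965), with $M_F(t)=\infty$ if $F(t)=0$.

The shape of $M_F$ shows when to replace. If $M_F$ is decreasing, $F$ is
called DMTTF; see Knopik (2005) and Kayid et al.\ (2013). Izadi et al.\ (2018)
called $F$ IDMTTF if $M_F$ is increasing on $(0,\tau]$ and decreasing on
$(\tau,\infty)$ for some $\tau\ge0$. Izadi and Fathimanesh (2018) constructed
a test of exponentiality against this trend change, their motivation being
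that $\tau$ is a candidate for the replacement age. Life tests, however, are
often run on components, while the unit that gets replaced is an assembly. One
therefore needs to know which conclusions about replacement pass from
components to systems.

Let $X_t=(X-t\mid X>t)$ be the residual life at an age $t$ with
$\overline F(t)>0$. The inequality $M_F(t)\ge\mu_F$, which says that
replacement at age $t$ does no harm on average, is equivalent to
$E(X_t)\le E(X)$. It thus holds at all ages exactly when $F$ is new better
than used in expectation (NBUE); see Marshall and Proschan (1972). The NBUE
class is not closed under the formation of coherent systems (Barlow and
Proschan, 1975). Two smaller classes are closed: the increasing failure rate
average class (Birnbaum et al., 1966) and the new better than used (NBU)
class, defined by $\overline F(t+y)\le\overline F(t)\overline F(y)$ (Esary et
al., 1970). Deshpande et al.\ (1986) introduced the following class between
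NBU and NBUE. We state the condition one age at a time, as Hollander et al.\
(1986) did for NBU.

\begin{defn}
A life distribution $F$ is NBU(2) at age $t>0$ if
\begin{equation}\label{def}
\int_0^x\overline F(t+y)\,dy\le\overline F(t)\int_0^x\overline F(y)\,dy
\qquad\mbox{for all }x\ge0 .
\end{equation}
It is NBU(2) if this holds at every age.
\end{defn}

When $\overline F(t)>0$, condition (\ref{def}) reads
$E\min(X_t,x)\le E\min(X,x)$ for all $x$. Equivalently,
$Eu(X_t)\le Eu(X)$ for every increasing concave $u$ (Shaked and Shanthikumar,
2007, Section 4.A). We have
\[
\mbox{NBU}\Longrightarrow\mbox{NBU(2)}\Longrightarrow\mbox{NBUE}
\qquad\mbox{and}\qquad
\mbox{DMTTF}\Longrightarrow\mbox{NBU(2)};
\]
a proof of the last implication is included in Lemma \ref{L3}.

Franco et al.\ (2001) and Li and Kochar (2001) proved that NBU(2) is closed
under series systems, and Li (2004) proved closure under parallel systems.
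Convolution was treated by Li and Kochar (2001) and Hu and Xie (2002), and
mixtures by Li (2005). The series and parallel results do not reach even the
2-out-of-3 system or the bridge network, and to our knowledge the general case
has remained unsettled.

Our main result, Theorem \ref{T1}, settles it. Every coherent system of
independent NBU(2) components is NBU(2), and this is true at each age
separately. The components need not be identically distributed or have
densities. In particular, age replacement never lowers the MTTF of a coherent
system assembled from independent NBU and DMTTF components.

Theorem \ref{T2} shows that no weaker comparison of the same kind will do. If
a used item is compared with a new one through a family of increasing concave
utilities that contains the identity, then the resulting class is closed only
if it equals NBU(2).

Theorem \ref{T3} returns to trend change. For independent IDMTTF components
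with densities and with $0<F(t)<1$ for $t>0$, the MTTF of every coherent
system decreases beyond a given age if and only if, beyond that age, no
component's failure rate is below its initial value (apart from a null set of
ages). The turning point $\tau$ is in general too early to have this property.

The paper proceeds in the same order. Section 2 proves the closure theorem,
Section 3 gives the converse and a counterexample, and Section 4 deals with
trend change.

\section{Closure under coherent systems}

Let $\phi:\{0,1\}^n\to\{0,1\}$ be the structure function of a coherent system.
We use only that $\phi$ is increasing and not constant. Its reliability
function is $h(p)=E\phi(U)$, where $U_1,\ldots,U_n$ are independent Bernoulli
variables with means $p_1,\ldots,p_n$. If the components have independent
lifetimes with distributions $F_1,\ldots,F_n$, then the system lifetime $S$
has the distribution $H$ given by
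\[
\overline H(y)=h(\overline F_1(y),\ldots,\overline F_n(y)).
\]
Inequalities, products, minima $\wedge$ and maxima $\vee$ of vectors are taken
coordinatewise. We write $\partial_ih$ for the $i$th partial derivative of
$h$, and $(c_i,v)$ for the vector $v$ with its $i$th coordinate set to $c$.

\begin{theorem}\label{T1}
Suppose the components of a coherent system are independent, and let $t>0$. If
$F_1,\ldots,F_n$ are NBU(2) at age $t$, then so is $H$. Consequently, the
NBU(2) class is closed under the formation of coherent systems of independent
components.
\end{theorem}

The difficulty is as follows. Under (\ref{def}), $\overline F_i(t+y)$ may
exceed $\overline F_i(t)\overline F_i(y)$, provided that it fell short by as
much at earlier values of $y$. The system weights the excess and the shortfall
by the importance $\partial_ih$ of the component, which need not decrease with
time. Our first lemma shows that an excess can nevertheless be charged at the
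smallest of the earlier weights.

We shall compare two correlated state vectors, a device familiar from the
study of noise stability (O'Donnell, 2014). Call a triple $(u,v,z)$ of vectors
in $[0,1]^n$ \emph{admissible} if $z\le u\wedge v$ and $u+v-z\le1$. For such a
triple there are independent pairs $(U_i,V_i)$ of Bernoulli variables with
$EU_i=u_i$, $EV_i=v_i$ and $E(U_iV_i)=z_i$. Define
\[
Q(u,v,z)=E[\phi(U)\phi(V)].
\]
The vectors $U$ and $V$ are independent when $z=uv$, and
$\phi(U)\phi(V)\ge\phi(UV)$ in all cases. Hence
\begin{equation}\label{Qends}
Q(u,v,uv)=h(u)h(v),\qquad Q(u,v,z)\ge h(z).
\end{equation}
For a given $i$, write $\phi(U)=A_i+A_i'U_i$ and $\phi(V)=B_i+B_i'V_i$. The
four coefficients take values in $\{0,1\}$ and depend only on the other pairs,
so that
\[
Q(u,v,z)=E(A_iB_i)+u_iE(A_i'B_i)+v_iE(A_iB_i')+z_iE(A_i'B_i').
\]
Thus $Q$ is a polynomial, and on the convex set of admissible triples
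\begin{equation}\label{Qder}
\frac{\partial Q}{\partial u_i}\ge0,\qquad
\frac{\partial Q}{\partial z_i}=E(A_i'B_i')\le E(A_i')=\partial_ih(u).
\end{equation}

\begin{lemma}\label{L1}
Let $p,v,k\in[0,1]^n$ satisfy $pv\le k\le v$. Let $C$ be a finite, nonempty,
totally ordered set of vectors $u$ with $k\le u\le p$. Then
\begin{equation}\label{chain}
h(k)\le h(p)h(v)+\sum_{i=1}^n(k_i-p_iv_i)\min_{u\in C}\partial_ih(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $u(i)\in C$ minimize $\partial_ih$ over $C$. Since $C$ is totally ordered,
we can number the components so that
\[
u(0):=p\ge u(1)\ge\cdots\ge u(n)\ge k .
\]
For $i=0,\ldots,n$ put
$z(i)=(k_1,\ldots,k_i,p_{i+1}v_{i+1},\ldots,p_nv_n)$. Every triple $(u,v,z)$
with $k\le u\le p$ and $pv\le z\le k$ is admissible, because
$z\le k\le u\wedge v$ and $u+v-z\le p+v-pv\le1$. The second and then the first
inequality in (\ref{Qder}) give
\begin{align*}
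Q(u(i),v,z(i))&\le Q(u(i),v,z(i-1))+(k_i-p_iv_i)\,\partial_ih(u(i))\\
&\le Q(u(i-1),v,z(i-1))+(k_i-p_iv_i)\,\partial_ih(u(i)).
\end{align*}
Add these inequalities for $i=1,\ldots,n$. By (\ref{Qends}),
$Q(u(0),v,z(0))=h(p)h(v)$ and $Q(u(n),v,z(n))\ge h(k)$, which proves
(\ref{chain}).
\end{proof}

Two classical inequalities are special cases. For $k=pv$ we get
\begin{equation}\label{nbu}
h(pv)\le h(p)h(v),
\end{equation}
on which the closure of the NBU class rests (Esary et al., 1970). For $k=v=p$
we get $h(p)(1-h(p))\le\sum_ip_i(1-p_i)\partial_ih(p)$, the Moore--Shannon
inequality in the form given by Esary and Proschan (1963).

The next lemma is a discrete form of Theorem \ref{T1}. Fix $p\in[0,1]^n$ and
vectors $v(1)\ge\cdots\ge v(N)$ in $[0,1]^n$. For $1\le m\le N$, call a
sequence $k(1)\ge\cdots\ge k(m)\ge0$ \emph{feasible} if
$k(j)\le p\wedge v(j)$ for every $j\le m$ and
\begin{equation}\label{partial}
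\sum_{j=1}^lk(j)\le p\sum_{j=1}^lv(j),\qquad l=1,\ldots,m .
\end{equation}

\begin{lemma}\label{L2}
Every feasible sequence satisfies
$\sum_{j=1}^mh(k(j))\le h(p)\sum_{j=1}^mh(v(j))$.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=1$ we have $k(1)\le pv(1)$, and (\ref{nbu})
applies. Let $m\ge2$. Feasibility is a condition on each coordinate
separately, so in Steps 1 and 2 we work with one coordinate and omit its
index.

\emph{Step 1. We may assume that $k(m)\ge pv(m)$.} Replace every $k(j)$ by
$k(j)\vee pv(m)$. The new sequence is decreasing and is bounded by
$p\wedge v(j)$. It agrees with the old one on an initial segment, possibly
empty, and its remaining terms equal $pv(m)\le pv(j)$. So (\ref{partial})
still holds. Since $h$ is increasing, it is enough to prove the lemma for the
new sequence. Put
\[
d=k(m)-pv(m)\ge0 .
\]

\emph{Step 2. There is a feasible sequence $k^*(1),\ldots,k^*(m-1)$ with}
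\begin{equation}\label{move}
k^*(j)\ge k(j)\quad(j<m),\qquad\sum_{j<m}[k^*(j)-k(j)]=d .
\end{equation}
By (\ref{partial}) with $l=m$,
\begin{equation}\label{room}
\sum_{j<m}k(j)+d\le p\sum_{j<m}v(j)\le\sum_{j<m}p\wedge v(j).
\end{equation}
For $c\in[0,p]$ let $k^*(j)=k(j)\vee(c\wedge v(j))$. This equals $k(j)$ when
$c=0$ and $p\wedge v(j)$ when $c=p$. By (\ref{room}) and continuity, we can
choose $c$ so that (\ref{move}) holds. The sequence $k^*$ is decreasing and is
bounded by $p\wedge v(j)$, so only (\ref{partial}) remains to be checked.

Let $r$ be the number of indices $j<m$ with $k(j)\ge c$. Then $k^*(j)=k(j)$
for $j\le r$, and $k^*(j)=c\wedge v(j)$ for $r<j<m$. Thus $k^*$ satisfies
(\ref{partial}) for $l\le r$. It does so for $l=m-1$ by (\ref{move}) and
(\ref{room}). Now let $r<l<m-1$. If $c\le pv(l)$, then $k^*(j)\le pv(j)$ for
$r<j\le l$, and the inequality for $l$ follows from that for $r$, which is
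trivial if $r=0$. If $c>pv(l)$, then $k^*(j)\ge pv(j)$ for $l<j<m$, and the
inequality for $l$ follows from that for $m-1$.

\emph{Step 3. Comparison of the two sequences.} We return to vectors. For
$0\le\theta\le1$ and $j<m$, put
$u_\theta(j)=(1-\theta)k(j)+\theta k^*(j)$. For each $\theta$,
\[
p\ge u_\theta(1)\ge\cdots\ge u_\theta(m-1)\ge k(m),\qquad
pv(m)\le k(m)\le v(m).
\]
So Lemma \ref{L1} applies with $k=k(m)$, $v=v(m)$ and
$C=\{u_\theta(j):j<m\}$. Using first (\ref{move}) and then that lemma, we
obtain
\begin{align*}
\sum_{j<m}[h(k^*(j))-h(k(j))]
&=\int_0^1\sum_{i=1}^n\sum_{j<m}[k_i^*(j)-k_i(j)]\,
\partial_ih(u_\theta(j))\,d\theta\\
&\ge\int_0^1\sum_{i=1}^nd_i\min_{j<m}\partial_ih(u_\theta(j))\,d\theta\\
&\ge h(k(m))-h(p)h(v(m)).
\end{align*}
Therefore
\[
\sum_{j\le m}h(k(j))\le\sum_{j<m}h(k^*(j))+h(p)h(v(m)),
\]
and the induction hypothesis, applied to $k^*$, completes the proof.
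\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $x>0$ and divide $[0,x)$ into consecutive intervals $I_1,\ldots,I_N$ of
length $x/N$. Set
\[
p_i=\overline F_i(t),\qquad
v_i(j)=\frac Nx\int_{I_j}\overline F_i(y)\,dy,\qquad
k_i(j)=\frac Nx\int_{I_j}\overline F_i(t+y)\,dy .
\]
Since each $\overline F_i$ is decreasing, both sequences decrease in $j$ and
$k(j)\le p\wedge v(j)$. Condition (\ref{partial}) is (\ref{def}) with $lx/N$
in place of $x$. Lemma \ref{L2} now gives
\[
\frac xN\sum_{j=1}^Nh(k(j))\le\overline H(t)\,\frac xN\sum_{j=1}^Nh(v(j)).
\]
As $N\to\infty$, the step functions equal to $k_i(j)$ and $v_i(j)$ on $I_j$
converge to $\overline F_i(t+y)$ and $\overline F_i(y)$ for all but countably
many $y$. By bounded convergence,
$\int_0^x\overline H(t+y)\,dy\le\overline H(t)\int_0^x\overline H(y)\,dy$.
\end{proof}

In terms of maintenance, the theorem says that replacing the whole system is
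beneficial over a mission of any length.

\begin{cor}\label{C1}
If the components of a coherent system are independent and NBU(2) at age $t$,
then $E\min(S_{[t]},x)\ge E\min(S,x)$ for every $x\ge0$. In particular,
$M_H(t)\ge\mu_H$.
\end{cor}

\begin{proof}
The function $K(x)=E\min(S_{[t]},x)$ equals $T_H(x)=E\min(S,x)$ on $[0,t]$,
and $K(t+x)=T_H(t)+\overline H(t)K(x)$. Theorem \ref{T1} gives
$T_H(t+x)\le T_H(t)+\overline H(t)T_H(x)$. Hence $K\ge T_H$ on $[0,jt]$ for
every $j$, by induction. The last assertion follows on letting $x\to\infty$.
\end{proof}

\section{A converse and a counterexample}

Let $\mathcal U$ be a family of increasing concave real functions on
$[0,\infty)$ which contains the identity. Denote by NBU($\mathcal U$) the
class of life distributions for which
\[
Eu(X_t)\le Eu(X)\qquad\mbox{for all }u\in\mathcal U
\mbox{ and all }t\mbox{ with }\overline F(t)>0 .
\]
This class lies between NBU(2) and NBUE. The identity alone gives NBUE. Adding
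the functions $1-e^{-\theta y}$, $\theta>0$, gives the class based on the
Laplace order, studied by Yue and Cao (2001).

\begin{theorem}\label{T2}
For such a family $\mathcal U$, the following are equivalent.
\begin{itemize}
\item[(a)] NBU($\mathcal U$) is closed under coherent systems of independent
components.
\item[(b)] NBU($\mathcal U$) is closed under series systems of two independent
components.
\item[(c)] NBU($\mathcal U$) is the NBU(2) class.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{T1} shows that (c) implies (a), and (a) includes (b). Assume (b),
and suppose that (c) fails. Then some $X$ in NBU($\mathcal U$) satisfies
\begin{equation}\label{viol}
E\min(X_t,x)>E\min(X,x)
\end{equation}
for some $t,x>0$. We shall move this violation to an age greater than $x$, and
then expose it by putting an NBU component in series.

\emph{Step 1. Truncation.} A positive constant $b$ is NBU, so $\min(X,b)$ is
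in NBU($\mathcal U$) by (b). Let $b$ increase to the essential supremum of $X$
from below. By monotone convergence, (\ref{viol}) eventually holds for
$\min(X,b)$. We may therefore assume that $X\le b$ and $\beta=P(X=b)>0$. Since
$X$ is NBUE, (\ref{viol}) forces $x<b$.

\emph{Step 2. Moving the violation.} Let $0<\delta<b$, $a=b+\delta$ and
$\varepsilon=\beta\delta/(2b)$. Let $Z$ be distributed as $X+\delta$ with
probability $1-\varepsilon$, and as $a+X_t$ with probability $\varepsilon$.
For $u\in\mathcal U$,
\begin{equation}\label{Z}
Eu(X)\le Eu(X+\delta)\le Eu(Z).
\end{equation}
We claim that $Eu(Z_s)\le Eu(Z)$ whenever $P(Z>s)>0$. For $s<\delta$ this is
clear, since $Z_s$ is distributed as $Z-s$. For $s\ge a$, $Z_s$ is distributed
as $X_{t+s-a}$, and the claim follows from (\ref{Z}).

For $\delta\le s<a$ we have $P(Z>s)\ge\beta$. The law of $Z_s$ is then a
mixture of that of $X_{s-\delta}$ and that of $a-s+X_t\le2b$, the latter
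having weight $\eta=\varepsilon/P(Z>s)\le\delta/(2b)$. Since $u$ is increasing
and concave,
\[
Eu(Z_s)\le(1-\eta)Eu(X)+\eta\,Eu(X+2b)\le Eu(X+2b\eta)\le Eu(X+\delta),
\]
and the claim follows again from (\ref{Z}).

Thus $Z$ is in NBU($\mathcal U$). Moreover, $Z_a$ is distributed as $X_t$, and
$Z$ converges in distribution to $X$ as $\delta\to0$. By (\ref{viol}), we can
fix $\delta$ so that
\begin{equation}\label{viol2}
E\min(Z_a,x)>E\min(Z,x),\qquad\mbox{where }x<a .
\end{equation}

\emph{Step 3. The second component.} Define
\[
L(y)=\begin{cases}
\lfloor y/x\rfloor,&0\le y<a,\\
1+a/x,&a\le y<a+x,\\
\infty,&y\ge a+x .
\end{cases}
\]
We check that $L(y)+L(y')\le L(y+y')$. This is immediate if $y+y'<a$ or
$y+y'\ge a+x$, so let $a\le y+y'<a+x$. If both $y$ and $y'$ are less than $a$,
then $L(y)+L(y')\le(y+y')/x<1+a/x$. Otherwise one of them is less than $x$ and
contributes zero, and equality holds.

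For $0<\theta<1$, let $Y$ be independent of $Z$ with
$P(Y>y)=\theta^{L(y)}$. Then $Y$ is NBU, $P(Y=x)=1-\theta$, and $Y_a=x$ with
probability one. The mean residual life of $\min(Y,Z)$ at age $a$ is therefore
$E\min(Z_a,x)$, while its mean life tends to $E\min(Z,x)$ as $\theta\to0$. By
(\ref{viol2}), $\min(Y,Z)$ is not NBUE for small $\theta$. This contradicts
(b).
\end{proof}

Theorem \ref{T2} concerns classes defined by concave utilities. It does not
assert that NBU(2) contains every closed subclass of NBUE.

The NBU class is preserved by all nonnegative increasing functions of
independent lifetimes that are homogeneous of degree one (see Shaked, 1983).
The next example shows that Theorem \ref{T1} has no such extension. It also
shows that the theorem cannot be proved by conditioning on the set of
surviving components.

\begin{example}
Let $X$ take the values $1$, $1.8$ and $2.7$ with probabilities
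$1-\varepsilon$, $0.8\varepsilon$ and $0.2\varepsilon$. For $t<1$, $X_t$ is
distributed as $X-t$. For $1\le t<2.7$ we have $E(X_t)\le0.98$, so that
$E\min(X_t,x)\le\min(1,x)\le E\min(X,x)$. Hence $X$ is NBU(2).

Apply the increasing homogeneous function
\[
g(x_1,\ldots,x_8)=\min\Big\{\min_ix_i,\ \tfrac23\max_ix_i\Big\}
\]
to eight independent copies of $X$. The result exceeds $1$ exactly when all
the copies do. It then equals $1.2$ if all of them are $1.8$, and $1.8$
otherwise. Its mean residual life at age $1$ is thus
$0.8-0.6\,(0.8)^8>0.69$, while its mean tends to $2/3$ as $\varepsilon\to0$.
For small $\varepsilon$ it is not even NBUE.

Next, put two independent copies of $X$ in parallel. Given that \emph{both}
work at age $1$, the mean residual life of the system is
$0.64\times0.8+0.36\times1.7=1.124$. The mean life of a new system tends to
$1$ as $\varepsilon\to0$.
\end{example}

\section{Trend change in a coherent system}

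It is convenient to work with the reciprocal of the MTTF,
$\lambda_F(t)=F(t)/T_F(t)$. We first give a criterion for (\ref{def}) in terms
of this function.

\begin{lemma}\label{L3}
Let $F$ be a life distribution, let $t>0$, and suppose that $\lambda_F$ is
increasing on $[t,\infty)$. Suppose also that, for some finite $c\ge0$ and all
$x>0$,
\[
F(t+x)-F(t)\ge c\,[T_F(t+x)-T_F(t)],\qquad
\lambda_F(x)\le\max\{c,\lambda_F(t+x)\}.
\]
Then $F$ is NBU(2) at age $t$. In particular, taking $c=0$, every DMTTF
distribution is NBU(2).
\end{lemma}

\begin{proof}
Put $D(x)=T_F(t+x)-T_F(t)$. Since $\lambda_F(t)\le\lambda_F(t+x)$,
\[
F(t+x)-F(t)=\lambda_F(t+x)T_F(t+x)-\lambda_F(t)T_F(t)\ge\lambda_F(t+x)D(x).
\]
Together with the two assumed inequalities, this gives
$F(t+x)-F(t)\ge\lambda_F(x)D(x)$. The function
$G(x)=\overline F(t)T_F(x)-D(x)$ is absolutely continuous, and almost
everywhere
\[
G'(x)=F(t+x)-F(t)-\overline F(t)F(x)\ge-\lambda_F(x)G(x).
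\]
So $G$ is increasing on any interval where it is negative. As $G(0)=0$, we
conclude that $G\ge0$, which is (\ref{def}).
\end{proof}

For the rest of the section, $\mathcal F$ is a nonempty family of IDMTTF life
distributions, each of which has a density $f$ and satisfies $0<F(t)<1$ for
all $t>0$. Let $r_F=f/\overline F$ be the failure rate. Since $\lambda_F$ is
monotone near zero, the initial failure rate
\[
\rho_F=\lim_{t\downarrow0}\lambda_F(t)=\lim_{t\downarrow0}F(t)/t
\]
exists in $[0,\infty]$. By an \emph{$\mathcal F$-system} we mean a coherent
system of any size whose components are independent and have distributions in
$\mathcal F$, repetitions being allowed.

\begin{theorem}\label{T3}
For such a family $\mathcal F$ and any $s\ge0$, the following are equivalent.
\begin{itemize}
\item[(a)] Each $F\in\mathcal F$ satisfies $r_F(t)\ge\rho_F$ for almost every
$t>s$.
\item[(b)] Every $\mathcal F$-system is NBU(2) at every age $t>s$.
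\item[(c)] For every $\mathcal F$-system, $M_H$ is decreasing on $(s,\infty)$.
\item[(d)] For every $\mathcal F$-system, $M_H(t)\ge\mu_H$ for all $t>s$.
\end{itemize}
\end{theorem}

\begin{proof}
Letting $x\to\infty$ in (\ref{def}) shows that (b) implies (d). Since
$M_H(t)\to\mu_H$ as $t\to\infty$, (c) also implies (d).

\emph{(a) implies (b).} Let $F\in\mathcal F$ have turning point $\tau$. The
function $\lambda_F$ is locally absolutely continuous on $(0,\infty)$, with
\begin{equation}\label{lam}
\lambda_F'=\overline F\,(r_F-\lambda_F)/T_F
\end{equation}
almost everywhere. Hence $r_F\ge\lambda_F$ almost everywhere on
$(\tau,\infty)$. Also, $\lambda_F(y)\le\rho_F$ for $0<y\le\tau$, and
$\lambda_F(y)\le\lambda_F(t)$ for $\tau<y\le t$. It follows from (a) that, for
almost every $t>s$,
\begin{equation}\label{record}
\lambda_F(y)\le r_F(t)\qquad\mbox{for all }0<y\le t .
\end{equation}
By (\ref{lam}) and (\ref{record}), $\lambda_F$ is increasing on $(s,\infty)$.
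Now fix any $t>s$ and apply Lemma \ref{L3} with $c=\rho_F$, which is finite by
(a). The first inequality of the lemma is obtained by integrating
$f\ge\rho_F\overline F$ over $(t,t+x)$. The second is the bound on $\lambda_F$
noted above. So every member of $\mathcal F$ is NBU(2) at age $t$, and Theorem
\ref{T1} gives (b).

\emph{(a) implies (c).} Consider an $\mathcal F$-system with component
distributions $F_i$, densities $f_i$ and failure rates $r_i$, and write
$v(y)=(\overline F_1(y),\ldots,\overline F_n(y))$. Then $0<H<1$ on
$(0,\infty)$, and $H$ has the density
$f_H(y)=\sum_if_i(y)\,\partial_ih(v(y))$. The function $M_H$ is locally
absolutely continuous with derivative $(H\overline H-f_HT_H)/H^2$. So it is
enough to prove
\begin{equation}\label{omega}
H(t)\overline H(t)\le f_H(t)T_H(t)
\end{equation}
at each $t>s$ at which (\ref{record}) holds for all $n$ components.

Put $p=v(t)$. For $0\le y\le t$ we have $p\le v(y)\le1$. Take independent
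Bernoulli variables $U_j,W_j,J_j$, $j=1,\ldots,n$, with means
\[
p_j,\qquad v_j(y),\qquad\frac{p_j(1-v_j(y))}{(1-p_j)v_j(y)}\le1,
\]
and let $V_j=W_j\max(U_j,J_j)$. Then $EV_j=p_j$ and $E(U_jV_j)=p_jv_j(y)$, so
$(U,V)$ realizes the admissible triple $(p,p,pv(y))$. Since $V\le W$, we have
$B_i'\le\phi(1_i,W)$ in the notation of Section 2. Since $W$ is independent of
$U$, the formula in (\ref{Qder}) gives
\[
\frac{\partial Q}{\partial z_i}(p,p,pv(y))\le\partial_ih(p)\,g_i(y),
\qquad\mbox{where }g_i(y)=h(1_i,v(y)).
\]
The absolutely continuous function $y\mapsto Q(p,p,pv(y))$ equals $h(p)$ at
$y=0$ and $h(p)^2$ at $y=t$. Therefore
\begin{equation}\label{var}
H(t)\overline H(t)=h(p)-h(p)^2\le
\sum_{i=1}^np_i\,\partial_ih(p)\int_0^tg_i(y)f_i(y)\,dy .
\end{equation}
By (\ref{record}), $\int_0^yf_i\le r_i(t)\int_0^y\overline F_i$ for $y\le t$.
The function $g_i$ is nonnegative and decreasing, so it is a mixture of
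indicators of initial intervals. Moreover,
$\overline F_ig_i\le\overline H$, because the left side is the probability
that both component $i$ and the system work. Hence
\[
\int_0^tg_if_i\le r_i(t)\int_0^tg_i\overline F_i\le r_i(t)T_H(t).
\]
Substituting this in (\ref{var}) and using $p_ir_i(t)=f_i(t)$ yields
(\ref{omega}).

\emph{(d) implies (a).} Let $F\in\mathcal F$. There is nothing to prove if
$\rho_F=0$, so let $0<c<\rho_F$. Let $t>s$ be a point with $F'(t)=f(t)$. For a
series system of $m$ components with distribution $F$, (d) gives
\begin{equation}\label{series}
\int_0^\infty\left[\frac{\overline F(t+w/m)}{\overline F(t)}\right]^mdw
\le m\int_0^\infty[\overline F(y)]^m\,dy .
\end{equation}
There is a $\delta>0$ such that $\overline F(y)\le1-cy\le e^{-cy}$ on
$[0,\delta]$. The right side of (\ref{series}) is thus at most
$1/c+m[\overline F(\delta)]^{m-1}\mu_F$, which tends to $1/c$ as $m\to\infty$.
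The integrand on the left tends to $e^{-r_F(t)w}$. Fatou's lemma gives
$r_F(t)\ge c$, and (a) follows on letting $c$ increase to $\rho_F$.
\end{proof}

Earlier results on the monotonicity of a system's MTTF start from components
whose MTTF is itself monotone. Knopik (2005) treated series and parallel
systems, and Izadkhah et al.\ (2022) gave sufficient conditions for systems
with identically distributed components. Theorem \ref{T3} allows each
component a trend change, and it gives an exact bound for the trend changes of
the system. To state the bound, put
\[
\sigma_F=\inf\{s\ge0:\ r_F\ge\rho_F\mbox{ almost everywhere on }(s,\infty)\},
\qquad\inf\emptyset=\infty .
\]

\begin{cor}\label{C2}
Let $\mathcal F$ be as in Theorem \ref{T3}, and let
$\sigma=\sup_{F\in\mathcal F}\sigma_F$. On $(\sigma,\infty)$, the MTTF of
every $\mathcal F$-system is decreasing and is at least the mean life of the
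system. If $0\le s<\sigma$, there are a series $\mathcal F$-system and an age
$t>s$ with $M_H(t)<\mu_H$.
\end{cor}

\begin{proof}
Condition (a) of Theorem \ref{T3} holds exactly when $s\ge\sigma$, and the
proof that (d) implies (a) uses series systems only.
\end{proof}

Thus, when $0<\sigma<\infty$, a search for the replacement age that maximizes
the MTTF can be confined to $(0,\sigma]$, whatever the structure of the
system. For example, let $r_F(t)=1+(t-1)^2$. This bathtub failure rate gives
an IDMTTF distribution (Izadi et al., 2018) with $\rho_F=2$ and $\sigma_F=2$.
Every coherent system of independent components of this type has a decreasing
MTTF after age $2$, and no smaller age has this property.

The turning point of the component gives no such guarantee. Suppose that
$F\in\mathcal F$ has a density that is continuous on $(0,\infty)$, and that
$\tau>0$ and $M_F(\tau)>M_F(0+)$. By (\ref{lam}),
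$r_F(\tau)=\lambda_F(\tau)<\rho_F$, so $\sigma_F>\tau$. The estimates
following (\ref{series}) show that (\ref{series}) fails at $t=\tau$ for all
large $m$. Replacement at the age that is best for one component therefore
lowers the MTTF of every sufficiently long series system of such components.
For the exponential power model with shape parameter less than one, used in
the simulations of Izadi and Fathimanesh (2018), we have
$\rho_F=\sigma_F=\infty$, and the same is true of every fixed replacement age.

\section*{References}
{\small
\begin{description}

\item Barlow, R.E., Proschan, F., 1965. Mathematical Theory of Reliability.
Wiley, New York.

\item Barlow, R.E., Proschan, F., 1975. Statistical Theory of Reliability and
Life Testing: Probability Models. Holt, Rinehart and Winston, New York.

\item Birnbaum, Z.W., Esary, J.D., Marshall, A.W., 1966. A stochastic
characterization of wear-out for components and systems. \emph{Ann. Math.
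Statist.} 37, 816--825.

\item Deshpande, J.V., Kochar, S.C., Singh, H., 1986. Aspects of positive
ageing. \emph{J. Appl. Probab.} 23, 748--758.

\item Esary, J.D., Marshall, A.W., Proschan, F., 1970. Some reliability
applications of the hazard transform. \emph{SIAM J. Appl. Math.} 18, 849--860.

\item Esary, J.D., Proschan, F., 1963. Coherent structures of non-identical
components. \emph{Technometrics} 5, 191--209.

\item Franco, M., Ruiz, J.M., Ruiz, M.C., 2001. On closure of the IFR(2) and
NBU(2) classes. \emph{J. Appl. Probab.} 38, 235--241.

\item Hollander, M., Park, D.H., Proschan, F., 1986. A class of life
distributions for aging. \emph{J. Amer. Statist. Assoc.} 81, 91--95.

\item Hu, T., Xie, H., 2002. Proofs of the closure property of NBUC and NBU(2)
under convolution. \emph{J. Appl. Probab.} 39, 224--227.

\item Izadi, M., Fathimanesh, S., 2018. Testing exponentiality against a trend
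change in mean time to failure in age replacement. arXiv:1810.11480.

\item Izadi, M., Sharafi, M., Khaledi, B., 2018. New nonparametric classes of
distributions in terms of mean time to failure in age replacement. \emph{J.
Appl. Probab.} 55. doi:10.1017/jpr.2018.82.

\item Izadkhah, S., Amini-Seresht, E., Balakrishnan, N., 2022. Preservation
properties of some reliability classes by lifetimes of coherent and mixed
systems and their signatures. \emph{Probab. Engrg. Inform. Sci.}, published
online 23 September 2022.

\item Kayid, M., Ahmad, I.A., Izadkhah, S., Abouammoh, A.M., 2013. Further
results involving the mean time to failure order, and the decreasing mean time
to failure class. \emph{IEEE Trans. Reliab.} 62, 670--678.

\item Knopik, L., 2005. Some results on the ageing class. \emph{Control
Cybern.} 34, 1175--1180.

\item Li, X., Kochar, S.C., 2001. Some new results involving the NBU(2) class
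of life distributions. \emph{J. Appl. Probab.} 38, 242--247.

\item Li, Y., 2004. Closure of NBU(2) class under the formation of parallel
system. \emph{Statist. Probab. Lett.} 67.

\item Li, Y., 2005. Preservations of NBUC and NBU(2) classes under mixtures.
\emph{Probab. Engrg. Inform. Sci.} 19.

\item Marshall, A.W., Proschan, F., 1972. Classes of distributions applicable
in replacement with renewal theory implications. \emph{Proc. Sixth Berkeley
Symp. Math. Statist. Probab.} 1, 395--415.

\item O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University
Press, New York.

\item Shaked, M., 1983. Exponential life functions with NBU components.
\emph{Ann. Probab.} 11, 752--759.

\item Shaked, M., Shanthikumar, J.G., 2007. Stochastic Orders. Springer, New
York.

\item Yue, D., Cao, J., 2001. The NBUL class of life distribution and
replacement policy comparisons. \emph{Naval Res. Logist.} 48, 578--591.

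\end{description}
}
\end{document}
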